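# The degree of a Steiner point in a tree of maximum Net Present Value

Claude

*Autonomous unpublished manuscript*

**Abstract** A discounted Steiner tree connects a starting point to terminals that carry values. It is built one edge at a time and maximizes the Net Present Value (NPV) of the resulting cash flows. Existing algorithms for these trees are based on a junction of degree 3. We prove that, in a normed space of finite dimension at least 3, all discounted Steiner points have degree 3 if and only if the norm is Euclidean. In every other such space there is an instance with four terminals whose only optimal tree has a Steiner point of degree 4. In $\ell_p^d$, for fixed $1<p<\infty$ with $p\ne2$, the maximum degree is exponential in $d$, whereas for shortest trees it is bounded independently of $d$.

Underground mine design uses the gradient metric. For every maximum gradient $0<m<1$ we prove that the maximum degree in this metric is exactly 6, against at most 4 for shortest trees. All the examples exist at every positive discount rate, for suitable terminals and values, and remain optimal when the order of construction is free.

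**Keywords** Network optimization · Net Present Value · Steiner points · Gradient constraint · Normed spaces

## 1 Introduction

Algorithms for geometric Steiner trees usually start from a description of a single junction. In a shortest Euclidean network, each junction has three edges meeting at angles of $2\pi/3$. Sirinanda *et al.* [1] replaced length by Net Present Value (NPV) in order to design and schedule the access to an underground mine together. For three terminals in Euclidean space, they showed that two of the angles at the junction remain equal, and they gave an iterative algorithm that locates it.

Two extensions were proposed in [1]. The first was to impose a gradient constraint, which amounts to changing the norm. This was carried out for one Steiner point in [2,3] and applied to a gold mine in [4]. The second, begun in [5], was to locate several Steiner points by repeated use of the degree-3 algorithm. To combine the two, one needs to know which junctions occur in an optimal tree. As far as we know, their maximum degree has not been determined.

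For shortest trees this question is well studied. Steiner points have degree 3 or 4 in the gradient metric [6], and degree at most $d+1$ in a smooth normed space of dimension $d$ [7]. Swanepoel [8] proved that in $\ell_p^d$, $1<p<\infty$, the degree is bounded in terms of $p$ alone, and that it equals 3 for $2\le p\le2.7$. Volz *et al.* [9] studied flow-dependent edge weights. They obtained degree 3 for several classes of weights and spaces, and examples of degree 4 for other weights.

We show that discounting changes this picture. Degree 3 and the equal-angle law of [1] extend to any number of terminals in Euclidean space. In dimension at least 3, however, the bound of 3 fails for every other norm, however close to Euclidean it is. Table 1 summarizes the results.

**Table 1** Maximum degree of a Steiner point

| Space | Shortest trees | Discounted trees |
|---|---|---|
| Euclidean, $d\ge2$ | 3 | 3 (Theorem 1) |
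| Any non-Euclidean norm, $d\ge3$ | can be 3 [8] | at least 4 (Theorem 3) |
| Gradient metric, $0<m<1$ | at most 4 [6] | exactly 6 (Theorem 4) |
| $\ell_p^d$, $d\ge3$, $1<p<\infty$, $p\ne2$ | bounded in terms of $p$ [8] | between $c_p^{\,d}$ and $3^d-1$, where $c_p>1$ (Theorem 5) |

Each lower bound comes from a star that is the unique global optimum over all trees and all construction orders. In smooth spaces, and for degree 4 in the gradient metric, the high-degree junction survives all sufficiently small changes of the terminals and values.

Several of our tools have earlier sources. Linearizing the NPV gives the objective of the grade of service Steiner problem of Xue, Lin and Du [10]. Our optimality conditions are weighted forms of the balancing and collapsing conditions of Lawlor and Morgan [7], as developed in [8,9] and, for non-smooth norms, in [11]. The Euclidean upper bound is a short calculation of the kind used in [9], and the main work lies in the lower bounds. A different characterization of Euclidean space, by the location of Fermat points, is given in [12].

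Section 2 sets up the model and derives necessary conditions at a junction. Section 3 gives a sufficient condition for a star to maximize the NPV. Sections 4, 5 and 6 apply it to arbitrary norms, the gradient metric and $\ell_p^d$. Section 7 concludes.

## 2 Problem formulation

Let $X$ be a real normed space of finite dimension $d$, with dual space $X^*$ and dual norm $\|\cdot\|_*$. For a unit vector $u$, let
$$J(u)=\{g\in X^*:\|g\|_*=g(u)=1\},$$
which is the subdifferential of the norm at $u$. The space is *smooth* if each $J(u)$ is a single point, and *Euclidean* if its norm comes from an inner product.

An instance consists of distinct terminals $p_0,\dots,p_n\in X$, values $V_1,\dots,V_n>0$, a development rate $D>0$, a cost rate $C\ge0$ and a discount rate $r-1>0$. Put $\rho=(\ln r)/D$ and $V_c=C/\rho$.

We consider finite trees whose vertices are placed in $X$ and include the terminals, and whose leaves are all terminals. The other vertices are Steiner points. Construction starts at $p_0$ and reaches the terminals in a given order, which we take to be $p_1,\dots,p_n$ unless stated otherwise. Let $L_i=L_i(T)$ be the length of the smallest subtree of $T$ containing $p_0,\dots,p_i$. Then
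$$NPV(T)=\sum_{i=1}^nV_ie^{-\rho L_i}+V_c\,(e^{-\rho L_n}-1).\tag{1}$$
For $n=2$ this is the objective function of [1].

A *discounted Steiner tree* is a maximizer of (1). In a maximizer we always contract edges of length zero and suppress Steiner points of degree 2, which increases no $L_i$. The remaining Steiner points are the *discounted Steiner points*. Let $\Delta(X)$ be their maximum degree over all instances. A tree that is optimal when the order is free is also optimal for its own order, so $\Delta(X)$ bounds the degree in that problem too.

A *full topology* is a tree in which the terminals are the leaves and all other vertices have degree 3. An edge joining two Steiner points is *inner*. If edges of length zero are allowed, every tree without Steiner points of degree 2 is a placement of a full topology with the same $L_i$.

Let $R=\sum_i\|p_i-p_0\|$. Suppose that $L_j-L_{j-1}>R$ for some $j$, and take the first such $j$. Keeping the subtree on $p_0,\dots,p_{j-1}$ and joining all terminals outside it directly to $p_0$ increases the NPV and gives length at most $nR$. Hence maximizers exist by compactness, and all of them have length at most $nR$.

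Direct each edge $e$ away from $p_0$ and let $v_e$ be its vector. Let $S_e\subseteq\{1,\dots,n\}$ index the terminals that $e$ separates from $p_0$. The *weights* of a tree $T$ are defined by
$$\pi_i=V_ie^{-\rho L_i}\ \ (i<n),\qquad \pi_n=(V_n+V_c)e^{-\rho L_n},\qquad w_i=\pi_i+\dots+\pi_n .$$
Thus $w_1>\dots>w_n>0$. Put $w_0=w_1$ and $w(S)=w_{\min S}$. An edge $e$ contributes to $L_i$ exactly when $\min S_e\le i$. So the weighted length of any tree $T'$, taken with the weights of $T$, is
$$W(T')=\sum_{e\in T'}w(S_e)\|v_e\|=\sum_{i=1}^n\pi_iL_i(T').$$

**Lemma 1** *A discounted Steiner tree minimizes $W$ for its own weights.*

*Proof* With $\delta_i=L_i(T')-L_i(T)$, we have for any two trees
$$NPV(T')-NPV(T)=\sum_i\pi_i(e^{-\rho\delta_i}-1).\tag{2}$$
The right side is at least $-\rho\sum_i\pi_i\delta_i=\rho\,(W(T)-W(T'))$. □

Let $s$ be a discounted Steiner point of degree $k+1$. Let $u_0,\dots,u_k$ be the unit vectors from $s$ along its edges, with $u_0$ on the path to $p_0$. The sets $S_e$ of the outgoing edges partition that of the incoming edge. We can therefore number the edges so that their weights satisfy
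$$\omega_0=\omega_1>\omega_2>\dots>\omega_k>0.$$

**Lemma 2** *At a discounted Steiner point the following hold.*

(I) *There are $g_i\in J(u_i)$ with $\sum_i\omega_ig_i=0$.*

(II) *For each $i<j$ there are $g\in J(u_i)$ and $g'\in J(u_j)$ with $\|\omega_ig+\omega_jg'\|_*\le\omega_i$. Consequently $g'(u_i)\le0$, and equality implies $g+(\omega_j/\omega_i)g'\in J(u_i)$.*

*Proof* By Lemma 1, the position of $s$ minimizes the convex function $W$. The sum rule for subdifferentials gives (I).

For (II), let $s_i,s_j$ be the other ends of edges $i$ and $j$. Move these two edges from $s$ to a new Steiner point $s+v$, and join that point to $s$. The old edges keep their weights, and the new edge has weight at most $\omega_i$. By Lemma 1,
$$\omega_i\|v\|+\omega_i\|s_i-s-v\|+\omega_j\|s_j-s-v\|$$
is least at $v=0$. The sum rule gives $g$ and $g'$. Evaluating $\omega_ig+\omega_jg'$ at $u_i$ gives the last assertion. □

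**Theorem 1**

(I) *In every normed space of dimension $d$, $\Delta(X)\le3^d-1$.*

(II) *In a Euclidean space every discounted Steiner point has degree 3. The edge in direction $u_2$ makes the same angle $\theta$ with the other two, and $\cos\theta=-\omega_2/(2\omega_1)$.*

(III) *In a smooth normed plane every discounted Steiner point has degree 3.*

*Proof* (I) For $i<j$, Lemma 2 gives $\|u_j-u_i\|\ge g'(u_j-u_i)\ge1$. The open balls of radius $1/2$ about $0,u_0,\dots,u_k$ are therefore disjoint, and they lie in a ball of radius $3/2$. Comparing volumes gives $k+2\le3^d$.

(II) Squaring $|\omega_iu_i+\omega_ku_k|\le\omega_i$ gives $\omega_i\,u_i\cdot u_k\le-\omega_k/2$ for $i<k$. By Lemma 2(I),
$$0=\omega_k+\sum_{i<k}\omega_i\,u_i\cdot u_k\le\omega_k(1-k/2).$$
Hence $k=2$, and the inequalities for $i=0,1$ are equalities.

(III) Write $J(u_i)=\{g_i\}$. Lemma 2(II) gives $g_j(u_i)<0$ for $i<j$. It also gives $g_0(u_1)<0$, because $\omega_0=\omega_1$. If $k\ge3$, then $u_0,u_1,u_2$ lie in the open half-plane $g_3<0$, so one of them is a non-negative combination of the other two. Applying $g_2$ shows that it is not $u_2$. By symmetry we may assume $u_1=au_0+bu_2$ with $a,b\ge0$. Then $0>g_2(u_1)\ge b-a$ and $0>g_0(u_1)\ge a-b$, a contradiction. □

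For three terminals, the angle formula in (II) is Theorem 3 of [1].

## 3 Stars of maximum NPV

Say that degree $n+1$ is *forced* in $X$ if the following holds for all $r>1$, $D>0$ and $C\ge0$. There are terminals $p_0,\dots,p_n$ and values $V_1>\dots>V_n>0$ for which the unique optimum, over all trees and all orders, is a star with one Steiner point joined to all the terminals, built in the order $p_1,\dots,p_n$. The degree is *stably forced* if, in addition, every optimum is such a star for all sufficiently close terminals and values.

The NPV is a convex function of the $L_i$, so a minimizer of $W$ need not maximize it. To obtain a converse of Lemma 1 we need $W$ to grow quadratically.

Call a non-zero $f\in X^*$ *regular with direction* $u\in X$ if, for some $K>0$,
$$\|f+h\|_*\le\|f\|_*+h(u)+K\|h\|_*^2\qquad\text{for all }h\in X^*.\tag{3}$$
It suffices to check (3) for small $h$, since $K$ can be enlarged. By convexity, $u$ is then the derivative of the dual norm at $f$, so $\|u\|=1$ and $f(u)=\|f\|_*$. Non-zero multiples of a regular functional are regular. Alexandrov's theorem [13, Section 6.4] states that a convex function has a second-order Taylor expansion almost everywhere. Hence almost every functional is regular.

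**Lemma 3** *If (3) holds and $v\ne0$, then*
$$\|f\|_*\|v\|-f(v)\ge\frac{\operatorname{dist}(v,\mathbb Ru)^2}{4K\|v\|}.$$

*Proof* Put $y=v-\|v\|u$. Since $(f+h)(v)\le\|f+h\|_*\|v\|$, the left side is at least $h(y)-K\|v\|\|h\|_*^2$ for every $h$. Choose $h$ of norm $\|y\|/(2K\|v\|)$ with $h(y)=\|h\|_*\|y\|$. □

Consider the following conditions on functionals $f_0,\dots,f_n$ with norms $w_0,\dots,w_n$:
$$w_0=w_1,\qquad w_i>2w_{i+1}\ \ (1\le i<n),\qquad w_n>0,\tag{4}$$
$$f_0+\dots+f_n=0,\tag{5}$$
$$\Big\|\sum_{i\in S}f_i\Big\|_*<w(S).\tag{6}$$
The factor 2 in (4) serves only to make the values decrease.

For $n\ge3$, a *certified star* consists of unit vectors $u_0,\dots,u_n$ and numbers $w_i$ satisfying (4), with the following property. For each full topology there are regular functionals $f_i$, of norm $w_i$ and direction $u_i$, that satisfy (5) and satisfy (6) whenever $S=S_e$ for an inner edge $e$. The functionals may depend on the topology.

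**Theorem 2** *Suppose that $X$ has a certified star with $n+1$ directions.*

(I) *Degree $n+1$ is forced in $X$.*

(II) *If (5) has only one solution with $f_i\in w_iJ(u_i)$, then degree $n+1$ is stably forced. In particular, this holds if $X$ is smooth.*

*Proof* Scale the $w_i$ so that $w_n>V_c$. Put $w_{n+1}=0$ and $\pi_i=w_i-w_{i+1}$ for $1\le i\le n$. By (4), $\pi_1>\dots>\pi_n>V_c$. Fix $A>1+2w_1/\pi_n$, put $p_i=A^iu_i$, and let $T^*$ be the star with centre $0$.

Scaling the terminals by a factor $\tau$ has the same effect on (1) as replacing $\rho$ by $\tau\rho$ with $V_c$ unchanged. We may therefore keep the terminals and $V_c$ fixed and take $\rho$ as small as we wish. All constants below are independent of $\rho$. Define
$$V_i=\pi_ie^{\rho L_i(T^*)}\ \ (i<n),\qquad V_n=\pi_ne^{\rho L_n(T^*)}-V_c .$$
For small $\rho$ these values are positive and decreasing. The weights of $T^*$ are the given $w_i$.

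*Step 1: the order.* Take a tree of length $L\le nR$ and an order in which $p_j$ precedes $p_i$ for some $1\le i<j$. Let $t_k$ be the length built when the value of $p_k$ is collected. Then
$$t_i\ge\|p_j-p_0\|\ge(A-1)A^i.$$
Turn the vertex at $p_i$ into a Steiner point, attach $p_i$ directly to $p_0$, delete any branch without terminals, and move $p_i$ to the front of the order. The new edge has length $b\le2A^i$. Now $t_i$ becomes $b$, while $L$ and each other $t_k$ increase by at most $b$. Uniformly over trees of bounded length,
$$NPV=\sum_kV_k-\rho\Big(\sum_kV_kt_k+V_cL\Big)+O(\rho^2).$$
Since $V_i=\pi_i+O(\rho)$ and $\sum_kV_k+V_c=w_1+O(\rho)$, the NPV increases by at least
$$\rho A^i\big(\pi_i(A-1)-2w_1\big)-O(\rho^2).$$
This is positive for small $\rho$. Thus every optimum uses the order $p_1,\dots,p_n$.

*Step 2: growth of $W$.* Let $T$ be a placement of a full topology with length at most $nR$, and let $\mu$ be the largest norm of a Steiner point. Take the functionals $f_i$ for this topology and put $F_e=\sum_{i\in S_e}f_i$. By (5),
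$$\sum_eF_e(v_e)=\sum_{i\ge1}f_i(p_i-p_0)=\sum_{i\ge0}f_i(p_i)=W(T^*).$$
Therefore
$$W(T)-W(T^*)=\sum_e\big(w(S_e)\|v_e\|-F_e(v_e)\big).\tag{7}$$

Let $s_i$ be the Steiner point adjacent to $p_i$, and put $d_i=\operatorname{dist}(s_i,\mathbb Ru_i)$. For $0\le i\le n$, the edge at $p_i$ contributes $w_i\|p_i-s_i\|-f_i(p_i-s_i)$ to (7). By Lemma 3, this is at least a positive constant times $d_i^2$. By (6), each inner edge contributes at least a positive constant times its length. If $I$ is the total length of the inner edges, we obtain
$$W(T)-W(T^*)\ge c_1\Big(I+\sum_id_i^2\Big),\qquad c_1>0.$$

The vectors $u_1,u_2,u_3$ are distinct. Indeed, $u_i=u_j$ would give $\|f_i+f_j\|_*=w_i+w_j$, contradicting (6) for a topology with an inner edge such that $S_e=\{i,j\}$. So the lines $\mathbb Ru_i$ are not all equal, and $\max_i\operatorname{dist}(\cdot,\mathbb Ru_i)$ is a norm on $X$. Every Steiner point is within distance $I$ of every $s_i$, so $\mu\le c_2(I+\max_id_i)$. Since $I\le nR$ and there are finitely many full topologies,
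$$W(T)-W(T^*)\ge c_3\mu^2,\qquad c_3>0.$$

*Step 3: the NPV.* Moving all Steiner points to $0$ changes each of the $2n-1$ edge lengths by at most $2\mu$. Thus $\delta_i=L_i(T)-L_i(T^*)$ satisfies $|\delta_i|\le4n\mu$, and $\mu$ is bounded. Use (2) and the inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$. For small $\rho$,
$$NPV(T)-NPV(T^*)\le-\rho c_3\mu^2+16n^2w_1\rho^2\mu^2 .$$
If also $\rho<c_3/(16n^2w_1)$, this is negative unless $\mu=0$. This proves (I).

*Step 4: stability.* Suppose that (II) fails. Then some sequence of instances converging to the one above has optima that are not stars of the required form. Pass to a subsequence in which the order and the full topology are fixed and the Steiner points converge. The limit is optimal for the limiting instance. By (I), the order is $p_1,\dots,p_n$, all Steiner points tend to $0$, and the weights tend to the $w_i$.

By Lemma 1, each of these trees minimizes its own weighted length. The sum rule gives a subgradient $F_e$ of $w(S_e)\|\cdot\|$ at each $v_e$, such that at every Steiner point the incoming $F_e$ is the sum of the outgoing ones. If $e_i$ is the edge at $p_i$, then $F_e=\sum_{i\in S_e}F_{e_i}$.

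Every limit point of $(-F_{e_0},F_{e_1},\dots,F_{e_n})$ solves (5) with $f_i\in w_iJ(u_i)$. By hypothesis it is the solution in the certificate. Hence $\|F_e\|_*<w(S_e)$ eventually holds on all inner edges, and this forces $v_e=0$. So the trees are eventually stars with centre near $0$, a contradiction. □

Most of our certificates use the same functionals for all topologies. For $n\ge2$, call $f_0,\dots,f_n$ a *strict system* if (4) and (5) hold and (6) holds for every $S\subset\{1,\dots,n\}$ with $2\le|S|\le n-1$. Regularity is not required.

Call $h$ a *descent direction* at $f$ if $\|f+\varepsilon h\|_*<\|f\|_*$ for some $\varepsilon>0$. By convexity, the inequality then holds for all smaller $\varepsilon>0$. Equivalently, the one-sided derivative of the dual norm at $f$ in direction $h$ is negative. The condition is open in $f$.

**Lemma 4** *Let $f_0,\dots,f_n$ be a strict system.*

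(I) *If $n\ge3$, then $X$ has a certified star with $n+1$ directions.*

(II) *If $h$ is a descent direction at every $f_i$, then for all small $\varepsilon>0$, replacing $f_2$ by $f_2-\varepsilon h$ and appending $f_{n+1}=\varepsilon h$ gives a strict system.*

*Proof* (I) The regular functionals form a cone of full measure, so they are dense in every sphere about $0$. Replace $f_0,\dots,f_{n-2}$ by nearby regular functionals with the same norms. Then perturb $f_{n-1}$, avoiding two null sets, so that both $f_{n-1}$ and $f_n=-(f_0+\dots+f_{n-1})$ are regular. The strict inequalities persist.

(II) Conditions (4) and (5) are clear. If $S\setminus\{n+1\}$ has between $2$ and $n-1$ elements, then (6) holds by continuity. The remaining sets are $\{i,n+1\}$ with $i\ne2$, the set $\{1,\dots,n\}$, and $\{2,n+1\}$. They require, respectively,
$$\|f_i+\varepsilon h\|_*<\|f_i\|_*,\qquad\|f_0+\varepsilon h\|_*<\|f_0\|_*,\qquad\|f_2\|_*<\|f_2-\varepsilon h\|_* .$$
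The first two hold by hypothesis. The third follows from $\|f_2+\varepsilon h\|_*<\|f_2\|_*$ and convexity. □

## 4 A characterization of Euclidean space

By Lemma 4, a fourth edge can be added to a junction of degree 3 if its three functionals have a common descent direction. We show that every non-Euclidean norm in dimension at least 3 has such a junction. Smoothness and strict convexity are not assumed. We use two classical results.

* *Kakutani's theorem* [14,15]. A three-dimensional normed space is Euclidean if each of its two-dimensional subspaces is the range of a linear projection of norm 1.
* *The Ewald–Larman–Rogers theorem* [16]. The directions of the line segments in the boundary of a convex body form a set of measure zero in the sphere.

**Lemma 5** *If $d\ge3$ and $X$ is not Euclidean, then $X^*$ contains a strict system $f_0,f_1,f_2$ with a common descent direction.*

*Proof* The parallelogram law fails in $X^*$, so it fails in some three-dimensional subspace $Y$. Let $B$ be the unit ball of $Y$. We suppose that $Y$ contains no such system and deduce that $Y$ is Euclidean.

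Take a unit vector $g\in Y$ at which the norm of $Y$ is differentiable, and which is parallel to no segment in $\partial B$. Almost every direction has both properties. Let $H$ be the kernel of the derivative at $g$. Let $P$ be the projection onto $H$ along $g$, and put $Q=P(B)$. We claim that $Q\subseteq B$.

Since $B$ is symmetric, there is a concave function $\alpha$ on $Q$ such that
$$B=\{v+tg:\ v\in Q,\ -\alpha(-v)\le t\le\alpha(v)\}.$$
The chord length $\ell(v)=\alpha(v)+\alpha(-v)$ is even, concave and upper semicontinuous, with $\ell(0)=2$. It is positive in the interior of $Q$. It vanishes on $\partial Q$, because a chord over $\partial Q$ lies in $\partial B$.

Fix $0<\lambda<1/2$. The set $Q_\lambda=\{\ell\ge\lambda\}$ is a compact, convex, symmetric neighbourhood of $0$ in the interior of $Q$. Its boundary is a closed curve on which $\ell=\lambda$. Let $v(t)$ be a periodic Lipschitz parametrization of this curve. The function $\varphi(t)=\alpha(v(t))$ is Lipschitz, because $\alpha$ is concave and $Q_\lambda$ lies in the interior of its domain.

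Suppose that $\varphi$ is not constant. Then at some $t_0$ both $v$ and $\varphi$ are differentiable and $\varphi'(t_0)>0$. The curves
$$x(t)=v(t)+\alpha(v(t))g,\qquad y(t)=-v(t)+\alpha(-v(t))g$$
lie in $\partial B$ and satisfy $x(t)+y(t)=\lambda g$. So
$$f_0=x(t_0),\qquad f_1=y(t_0),\qquad f_2=-\lambda g$$
is a strict system.

Put $\dot x=x'(t_0)=-y'(t_0)$. Both $\|f_0+\varepsilon\dot x\|_*$ and $\|f_1+\varepsilon\dot x\|_*$ equal $1+o(\varepsilon)$. The chords parallel to $g$ through $f_0$ and $f_1$ meet the interior of $B$, so $-g$ is a descent direction at both points. One-sided derivatives of a convex function are sublinear in the direction. Hence
$$h=\dot x-\tfrac12\varphi'(t_0)\,g$$
is a descent direction at $f_0$ and $f_1$. The derivative of the norm at $f_2$ is the map $v+tg\mapsto-t$, whose value at $h$ is $-\varphi'(t_0)/2<0$. So $h$ is a common descent direction, contrary to our supposition.

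Thus $\varphi$ is constant, and $\alpha(v)=\alpha(-v)=\lambda/2$ on $\partial Q_\lambda$. This gives $\partial Q_\lambda\subseteq B$, and so $Q_\lambda\subseteq B$. As $\lambda\to0$ these sets exhaust the interior of $Q$. The claim follows, and $P$ has norm 1.

We have found rank-two projections of norm 1 whose kernels are dense among the lines through $0$. The set of rank-two projections of norm 1 is compact, so every line through $0$ in $Y$ is the kernel of one. Taking adjoints, every two-dimensional subspace of $Y^*$ is the range of a projection of norm 1. By Kakutani's theorem $Y^*$ is Euclidean, and hence so is $Y$. □

**Theorem 3** *Let $X$ have finite dimension $d\ge3$. All discounted Steiner points in $X$ have degree 3 if and only if $X$ is Euclidean. If $X$ is not Euclidean, then degree 4 is forced, and it is stably forced when $X$ is smooth.*

*Proof* The Euclidean case is Theorem 1(II). Otherwise, Lemma 5 and Lemma 4(II) give a strict system of four functionals. Apply Lemma 4(I) and Theorem 2. □

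Theorem 1(III) shows that the hypothesis $d\ge3$ cannot be removed.

## 5 Gradient-constrained discounted Steiner points

Fix a maximum gradient $0<m<1$, and put $\kappa=1/\sqrt{1+m^2}$ and $\sigma=m\kappa$. For $v\in\mathbb R^3$, let $|v|$ be its Euclidean length and $z(v)$ its vertical coordinate. Its *gradient* is $|z(v)|$ divided by the length of its horizontal part. A shortest path from $0$ to $v$ whose gradient never exceeds $m$ has length
$$\|v\|=\max\{|v|,\ |z(v)|/\sigma\}.$$
This is the gradient metric [6].

Identify $X^*$ with $\mathbb R^3$ by the dot product, and put $\nu=(0,0,1/\sigma)$. If $\|u\|=1$ and $z(u)\ge0$, then
$$J(u)=\{u\},\qquad J(u)=[u,\nu],\qquad\text{or}\qquad J(u)=\{\nu\},\tag{8}$$
according as the gradient of $u$ is less than, equal to, or greater than $m$. For $f=(\eta,\zeta)\in\mathbb R^2\times\mathbb R$,
$$\|f\|_*=\begin{cases}|f|&\text{if }|\zeta|\le m|\eta|,\\ \kappa|\eta|+\sigma|\zeta|&\text{if }|\zeta|\ge m|\eta|.\end{cases}\tag{9}$$
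In particular, $f$ is regular whenever $\eta\ne0$ and $|\zeta|\ne m|\eta|$.

**Lemma 6** *In the gradient metric with $0<m<1$, a discounted Steiner point has degree at most 6.*

*Proof* By symmetry it suffices to show that at most three of the directions $u_i$ have $z(u_i)\ge0$.

Let $u_i,u_j$ be two such directions, with $i<j$, and suppose that $u_i\cdot u_j\ge0$. By (8), the functional $g'$ of Lemma 2(II) is $\lambda u_j+(1-\lambda)\nu$ with $0\le\lambda\le1$, where $\lambda=0$ if $u_j$ has gradient greater than $m$. Then
$$0\ge g'(u_i)=\lambda\,u_j\cdot u_i+(1-\lambda)\,\nu\cdot u_i .$$
Both terms on the right are non-negative, so both vanish. By Lemma 2(II), $J(u_i)$ contains a segment parallel to $g'$. Thus $u_i$ has gradient $m$, so $\nu\cdot u_i=1$ and $\lambda=1$. It follows that $u_j$ has gradient at most $m$ and is parallel to $\nu-u_i$. But $\nu-u_i$ has gradient $1/m>m$. This contradiction shows that $u_i\cdot u_j<0$.

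Now suppose that there are four such directions, and take a linear dependence among them. It cannot have coefficients of both signs, since equating its positive and negative parts would give a vector of negative squared length. No coefficient is zero, as we see by taking the dot product with the omitted vector. So all four coefficients have the same sign, and all four vectors are horizontal. A plane does not contain four pairwise obtuse vectors. □

To attain this bound we continue edges straight through the junction. Here the functionals do depend on the topology.

**Lemma 7** *Let $u_0,\dots,u_n$ and $w_0,\dots,w_n$ be a certified star in the gradient metric. Suppose that $u_k$ has gradient $m$ and $z(u_k)>0$, where $k\ge2$, and that*
$$z(u_i)>0\quad\text{or}\quad u_i\cdot u_k>0\qquad\text{for each }i.\tag{10}$$
*Then for all small $\varepsilon>0$, increasing $w_k$ by $\varepsilon$ and appending $u_{n+1}=-u_k$ with weight $\varepsilon$ gives a certified star.*

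*Proof* By (10), for each $i$ there is a functional $g_i$ in the open segment $(u_k,\nu)$ with $g_i(u_i)>0$. By (8) and (9), it is regular with norm 1 and direction $u_k$.

Every full topology on $p_0,\dots,p_{n+1}$ arises from one on $p_0,\dots,p_n$ by attaching $p_{n+1}$ to a new vertex on an edge $e$. Let $f_0,\dots,f_n$ be the functionals for the smaller topology. Put $g=g_i$ if $e$ is the edge at $p_i$, and $g=g_0$ if $e$ is inner. Replace $f_k$ by $f_k+\varepsilon g$ and put $f_{n+1}=-\varepsilon g$.

The functional $f_k+\varepsilon g$ has norm $w_k+\varepsilon$. It is regular with direction $u_k$, since $\|f_k+\varepsilon g+h\|_*\le\varepsilon+\|f_k+h\|_*$. Conditions (4) and (5) hold for small $\varepsilon$. By continuity, (6) persists on the old inner edges, and on both halves of $e$ if $e$ is inner.

If $e$ is the edge at $p_i$, there is one further inner edge. Its set is $\{i,n+1\}$ if $i\ge1$, and $\{1,\dots,n\}$ if $i=0$. For $i\ne k$, condition (6) reads $\|f_i-\varepsilon g_i\|_*<w_i$, which holds for small $\varepsilon$ because $g_i(u_i)>0$. For $i=k$ it reads $w_k<w_k+\varepsilon$. There are finitely many topologies, so one bound on $\varepsilon$ serves for all. □

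**Theorem 4** *For every $0<m<1$, the maximum degree of a discounted Steiner point in the gradient metric is 6. Degrees 4, 5 and 6 are forced, and degree 4 is stably forced.*

*Proof* The upper bound is Lemma 6. Choose a small $\beta>0$ with $\sin\beta<m<\cos2\beta$, and put
$$a=(\sin\beta,\cos\beta,1),\qquad b=(\sin\beta,-\cos\beta,1),\qquad c=(1,0,-\sin\beta).$$
Then $a\cdot c=b\cdot c=0$ and $a\cdot b=2\sin^2\beta>0$, and $c$ has gradient less than $m$. By (9), $a$ and $b$ are regular with directions
$$u_2=(\kappa\sin\beta,\ \kappa\cos\beta,\ \sigma),\qquad u_3=(\kappa\sin\beta,\ -\kappa\cos\beta,\ \sigma).$$
Direct calculation gives
$$\begin{gathered}b\cdot u_2=\kappa(m-\cos2\beta)<0,\qquad u_2\cdot u_3=\kappa^2(m^2-\cos2\beta)<0,\\ c\cdot u_2=c\cdot u_3=\kappa(1-m)\sin\beta>0.\end{gathered}\tag{11}$$

Take $t>0$ and $\varepsilon>0$ with both $t$ and $\varepsilon/t$ small, and define
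$$f_0=-c-ta-\varepsilon b,\qquad f_1=c-ta-\varepsilon b,\qquad f_2=2ta,\qquad f_3=2\varepsilon b .$$
These sum to zero. The functionals $f_0$, $f_1$, $f_1+f_2$ and $f_1+f_3$ have gradient less than $m$, so their dual norms are Euclidean. Moreover,
$$|f_0|^2=|f_1|^2=|c|^2+|ta+\varepsilon b|^2>|c|^2+|ta-\varepsilon b|^2=|f_1+f_2|^2=|f_1+f_3|^2 .$$
Also $\|f_2+f_3\|_*<\|f_2\|_*$, because $b\cdot u_2<0$. Thus the $f_i$ form a strict system of regular functionals. They certify a star with directions $u_0=f_0/|f_0|$, $u_1=f_1/|f_1|$, $u_2$ and $u_3$.

The sets $J(u_0)$ and $J(u_1)$ are single points, and $J(u_2)$ and $J(u_3)$ are non-parallel segments. So (5) has only one solution with $f_i\in w_iJ(u_i)$. By Theorem 2, degree 4 is stably forced.

The directions $u_0$ and $u_1$ are close to $-c/|c|$ and $c/|c|$. Hence $u_0,u_2,u_3$ point strictly upward, and (11) gives $u_1\cdot u_2>0$ and $u_1\cdot u_3>0$. Lemma 7 with $k=2$ now adds $u_4=-u_2$. Since $u_4\cdot u_3>0$ by (11), Lemma 7 with $k=3$ then adds $u_5=-u_3$. By Theorem 2, degrees 5 and 6 are forced. □

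All the edges of these stars have gradient at most $m$, so they are straight navigable segments. For the usual mining gradient $m=1/7$, one may take $\sin\beta=1/10$, $t=1/50$ and $\varepsilon=1/200$. The star of degree 4 then has weights $w_1\approx1.005$, $w_2\approx0.045$ and $w_3\approx0.011$, up to a common factor.

## 6 Exponential degree in $\ell_p^d$

Lemma 4(II) can be repeated as long as each new functional is a descent direction at all the earlier ones. We find exponentially many such functionals by random choice. The skewed two-valued variable used below also underlies Opial's example [17] concerning weak convergence in $L_p$, $p\ne2$.

**Theorem 5** *For each $1<p<\infty$ with $p\ne2$ there is a constant $c_p>1$ such that, for all $d\ge3$,*
$$c_p^{\,d}\le\Delta(\ell_p^d)\le3^d-1.$$
*Some degree of at least $c_p^{\,d}$ is stably forced.*

*Proof* The upper bound is Theorem 1(I). Let $q=p/(p-1)$ and $N=\lfloor d/3\rfloor$. We work in the subspace $\ell_q^{3N}$ of the dual, written as $N$ blocks of three coordinates.

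Lemma 5 gives a strict system $x_0,x_1,x_2$ in $\ell_q^3$ with a common descent direction $h$. The functionals $f_i=(x_i,\dots,x_i)$, $i=0,1,2$, form a strict system in $\ell_q^{3N}$.

Put $\psi(t)=|t|^{q-1}\operatorname{sgn}t$. Let $b=2$ if $q>2$ and $b=1/2$ if $q<2$, so that $b<b^{q-1}$. Choose $\vartheta\in(0,1)$ with $b<\vartheta/(1-\vartheta)<b^{q-1}$. Let $\xi$ equal $1$ with probability $\vartheta$ and $-b$ otherwise. Then
$$\mathbb E\,\xi>0>\mathbb E\,\psi(\xi).$$

Take independent copies $\xi_{jk}$ for $1\le j\le M$ and $1\le k\le N$. Consider the inequalities
$$\sum_{k=1}^N\xi_{jk}>0\quad(1\le j\le M),\qquad\sum_{k=1}^N\psi(\xi_{ik})\,\xi_{jk}<0\quad(1\le i<j\le M).\tag{12}$$
Each sum has $N$ independent, identically distributed, bounded terms whose mean has the required sign. By Hoeffding's inequality [18], each inequality fails with probability at most $e^{-\gamma N}$, where $\gamma>0$ depends only on $p$. There are at most $M^2$ inequalities. For $M=\lfloor e^{\gamma N/3}\rfloor$, some outcome therefore satisfies all of them. Fix such an outcome and put
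$$h_j=(\xi_{j1}h,\dots,\xi_{jN}h).$$

The derivative of $\|\cdot\|_q^q$ at $f_i$ in direction $h_j$ is a negative multiple of $\sum_k\xi_{jk}$. Its derivative at $h_i$ in direction $h_j$ is $q\|h\|_q^q\sum_k\psi(\xi_{ik})\xi_{jk}$. By (12), $h_j$ is a descent direction at $f_0,f_1,f_2$ and at every positive multiple of $h_1,\dots,h_{j-1}$.

Apply Lemma 4(II) with $h_1,\dots,h_M$ in turn. Choose each $\varepsilon$ so small that all the $h_j$ remain descent directions at the modified $f_2$. The result is a strict system of $M+3\ge4$ functionals. The space $\ell_p^d$ is smooth, so degree $M+3$ is stably forced by Lemma 4(I) and Theorem 2. Since $N\ge d/5$, we may take $c_p=e^{\gamma/15}$. □

## 7 Conclusion

The degree-3 junction of [1] accounts for every discounted Steiner point in Euclidean space, and in no other normed space of finite dimension at least 3. Under a gradient constraint with $0<m<1$, an exact method that covers all instances must allow Steiner points of degree up to 6, and need not allow more. Degree 4 occurs on an open set of instances with four terminals. In $\ell_p^d$, $1<p<\infty$, the maximum degree is 3 at $p=2$ and grows exponentially with $d$ for every other $p$.

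These results concern exact optima. A junction of high degree is a limit of clusters of degree-3 junctions, so such clusters can approach its NPV arbitrarily closely. Our examples also use widely separated values and edge lengths. Two questions remain open here: whether degree 5 or 6 occurs on an open set of instances in the gradient metric, and how the maximum degree depends on the ratio of the largest value to the smallest.
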